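# Exponentially many subjects or dense records: worst-case thresholds for StructGP graph recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** StructGP models irregular clinical time series by convolving white noise with Gaussian filters arranged on a directed acyclic graph. The graph is known to be identifiable from the population law. The amount of data needed to recover it has not been established.

**Results:** We study the worst case over models with $k$ tasks, bounded in-degree, and edge amplitudes and edge-specific lengthscales in fixed ranges. Each task is read at most $m$ times per subject in a window of length $T$. Without observation noise, exact recovery takes $e^{\Theta(k)}$ subjects when $\min\{m^{2/3},T+\sqrt m\}\le ck$, even with adaptively chosen times. When this quantity exceeds $Ck$, a least-squares procedure succeeds with $O(k^{5/2})$ subjects. The critical number of readings is therefore of order $k^2$ in short windows and $k^{3/2}$ in long ones. At any fixed positive noise level, exponentially many readings are needed in total. The lower bounds use two graphs with almost no edges in common. They persist under internal standardization and with fixed latent-pathway filters of bounded lengthscale.

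**Conclusion:** Sparsity and strong edges do not turn StructGP identifiability into a polynomial sample guarantee. For exact readings, we determine up to constants the record size at which such a guarantee becomes possible.

## 1 Introduction

Hospital databases typically hold many patients and few measurements of each variable per patient. A model that estimates one dependency graph from these records relies on the size of the cohort to make up for the sparseness of each record.

Lerner et al. [1], extending [2], proposed StructGP for this setting. They proved that its graph is identifiable by repeatedly finding a root and removing its source from the spectral density. In their simulations with ten tasks, recovery is nearly perfect at 1,000 subjects. They leave finite-sample recovery open, noting that it would require convergence of the estimator, edge amplitudes separated from zero, and successful optimization.

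Results for neighboring models suggest a favorable answer. Sparse equal-variance Gaussian networks can be learned from a number of samples logarithmic in the number of variables [3], even when they are ill-conditioned [4]. A logarithmic bound also holds for well-conditioned networks of stationary time series [5].

Here we show that StructGP behaves differently. Our contributions are:

1. a construction that forces exponentially many subjects, for every estimator and sampling rule, until each record reaches a critical size, even without noise;
2. an estimator showing that, for exact readings, this critical size is correct up to constants.

Proofs are given in the Analysis appendix.

## 2 Methods

### 2.1 Model class

Each subject carries an independent copy of the process

$$
Y_v=\sum_{u=1}^k H_{vu}*w_u,\qquad H_{vu}(t)=S_{vu}\,e^{-t^2/\ell_{vu}},
$$

where the sources $w_u$ are independent unit white noises. Its covariance is

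$$
K_{vv'}(\tau)=\sum_u S_{vu}S_{v'u}\sqrt{\frac{\pi\ell_{vu}\ell_{v'u}}{\ell_{vu}+\ell_{v'u}}}\exp\Big(-\frac{\tau^2}{\ell_{vu}+\ell_{v'u}}\Big).\tag{1}
$$

The graph has an edge $u\to v$ when $u\ne v$ and $S_{vu}\neq0$. Fix an integer $d\ge3$, and let $\Theta_k$ contain the models in which:

- $S_{vv}=1$ and the graph is acyclic;
- every task has at most $d$ parents;
- every edge has $|S_{vu}|\in[\frac12,\frac32]$, and every $\ell_{vu}$ lies in $[1,e]$.

The first condition defines the identifiable class of [1]. The numerical ranges are those of its graph-recovery simulations.

### 2.2 Observation protocols

A *reading* is the value of one task of one subject at one time, plus independent $\mathcal N(0,\sigma^2)$ noise. The level $\sigma\in[0,1]$ is known.

An *$(m,T)$-protocol* takes at most $m\ge2$ readings per subject and task, at times in $[-T/2,T/2]$, where $1\le T\le\infty$. It may be randomized, and each choice may depend on all earlier readings. Let $n^*$ be the smallest number of subjects for which some protocol and estimator return the true graph with probability at least $2/3$ throughout $\Theta_k$.

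The results involve two quantities:

$$
\mu=\min\{m^{2/3},\,T+\sqrt m\},\qquad \nu=\log(m/\sigma^2),
$$

with $\nu=\infty$ when $\sigma=0$.

### 2.3 Two models with different hubs

We define models $\theta^+$ and $\theta^-$ through the rows $s_v$ of their amplitude matrices. Fix $N\ge5$ and write $e_u$ for the unit vector of source $u$.

**Ladder.** Put $\gamma_j=\frac14(-\frac54)^{j-N}$ and

$$
x_1=e_1,\qquad x_2=e_2\pm\gamma_2e_1,\qquad x_j=e_j\pm\gamma_je_{j-1}+\tfrac54e_{j-2}\quad(3\le j\le N).
$$

Tasks $0,\dots,N$ have rows

$$
s_0=e_0,\quad s_1=x_1,\quad s_2=x_2+x_1+(1\mp\gamma_2)e_0,\quad s_j=x_j+x_{j-1}\quad(3\le j\le N).
$$

**Hubs and leaves.** Two tasks $a,b$ and any number of leaves $z$ have the following rows.

| | $\theta^+$ | $\theta^-$ |
|---|---|---|
| $s_a$ | $e_a+e_{N-1}-\frac54e_N$ | $e_a+e_b+e_{N-1}-\frac34e_N$ |
| $s_b$ | $e_b+e_a+e_{N-1}+\frac34e_N$ | $e_b+e_{N-1}+\frac54e_N$ |
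| $s_z$ | $e_z+e_a$ | $e_z+e_b$ |

Thus $a$ is a parent of $b$ and of every leaf under $\theta^+$. Under $\theta^-$ the two hubs exchange roles.

**Masks.** To each $v\in\{0,1,2,3\}$ we attach, in both models, a path $v_N\to\dots\to v_1\to v_0=v$ through $N$ new tasks. Its edges have amplitude $-\sqrt2$ and lengthscale $1$. Every other lengthscale in the construction is $2$.

Both models have in-degree at most three and lie in $\Theta_k$. There are $5N+3$ tasks other than the leaves $z$.

## 3 Results

### 3.1 An exponential lower bound

**Theorem 1 (Indistinguishable graphs).** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for all $k\ge1/c$, the class $\Theta_k$ contains models $\theta^\pm$ with the following properties.*

1. *They have the same lengthscales and task variances. Their graphs are different, have at least $(1-\varepsilon)k$ edges each, and share at most $\varepsilon k$ edges.*
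2. *If $\min\{\mu,\nu\}\le ck$, then for every $(m,T)$-protocol on $n\le e^{ck}$ subjects, the two laws of the data are within $e^{-ck}$ in total variation.*
3. *Statement 2 also holds after the SNR-preserving standardization of [1]. It holds for LP-StructGP as well, when both models use the same fixed subject-level pathway filters with lengthscales at most $k$.*

Since the graphs barely overlap, the theorem also rules out recovering most of the edges.

**A numerical instance.** With positive noise the masks are unnecessary. Omit them and the leaves, and take $N=197$. This gives 200 tasks with a common lengthscale, and two graphs that differ by the reversal of one edge of amplitude 1. Take $m=25$ and $\sigma^2=0.01$, as in the simulations of [1]. With $10^{10}$ subjects, every estimator errs with probability above $0.42$ under one of the two models (Section A.3).

### 3.2 Matching upper bounds

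**Theorem 2 (Recovery).** *There is a constant $C$, depending only on $d$, such that:*

1. *$n^*\le e^{Ck}$ in all cases.*
2. *If $\sigma=0$ and $\mu\ge Ck$, then $n^*\le Ck^{5/2}$. The reading times may be drawn independently and uniformly from a suitable subwindow.*
3. *If $T\ge Ck$ and $\min\{\mu,\nu\}\ge Ck$, then $n^*\le Ck^{5/2}$.*

For large $k$, and with adjusted constants, the two theorems give the following thresholds.

| Setting | $n^*=e^{\Theta(k)}$ | $n^*=O(k^{5/2})$ |
|---|---|---|
| $\sigma=0$, $T\le ck$ | $m\le ck^2$ | $m\ge Ck^2$ |
| $\sigma=0$, $T\ge Ck$ | $m\le ck^{3/2}$ | $m\ge Ck^{3/2}$ |
| fixed $\sigma>0$, $T\ge Ck$ | $m\le e^{ck}$ | $m\ge e^{Ck}$ |

The exponential entry in the last row holds for every $T$.

## 4 Discussion

The ladder makes root removal unstable. The two covariances differ by an exponentially small amount on four tasks. Each removal enlarges the discrepancy by a factor $5/4$, until it decides which hub comes first. The masks prevent exact readings from detecting the small discrepancy: their contribution can be subtracted given complete trajectories, but with few readings it acts as noise.

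The exponents have a simple interpretation. Undoing a path of $k$ unequal filters calls for accuracy $e^{-Ck}$ over a time span of order $k$. Gaussian spectra allow this accuracy at a sampling step of order $k^{-1/2}$, which gives $k^{3/2}$ readings. In a short window the span must be reached by extrapolation. Since $m$ exact readings reach a distance of order $\sqrt m$, this gives $k^2$.

Held-out subjects can be counted among the $n$ subjects of Theorem 1. In that regime, forecast accuracy and calibration therefore cannot decide between the two graphs.

### 4.1 Related work

The closest result is the identifiability theorem of [1], whose root recursion underlies our estimators. Its static counterparts are equal-variance identifiability [6] and the uniqueness of permuted unit-triangular factors [7]. Ordering variables by regression residuals follows [8]. The use of least squares to avoid condition numbers follows [4]. The logarithmic bounds in [3–5] concern sparsity of the *inverse* factor under direct observation, so they do not conflict with Theorem 1. We know of no earlier sample-size lower bound for StructGP.

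Exponential instability is known in causal identification [9] and in linear system identification [10]. The amplification in our ladder is that of a noninvertible moving average [11], indexed by tasks instead of time. The additional step here is to obtain exponential hardness without observation noise, and to locate the record size at which it ends.

The analysis uses two theorems of Nazarov [12]. Zhang [13] proved the optimal extrapolation bound for sums of $m$ Fourier modes, with an exponent proportional to $m$ times the square root of the relative distance. Lemma 3 needs an exponent linear in the size of an interior gap, and we prove this directly. Its bounded-window half is analogous to spectral inequalities for Hermite functions [14].

## 5 Limitations and perspectives

These are worst-case results. The construction is deep and relies on exact cancellations, so it is consistent with the good performance reported in [1] on small random graphs.

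The noise-free lower bound uses two lengthscales on filters leaving the same source. The model and the identifiability theorem of [1] permit this, whereas its simulations tie lengthscales by source. The lower bound with positive noise needs only one common lengthscale.

We have not optimized the cohort size $k^{5/2}$. For noisy readings in a short window, we give necessary conditions for a polynomial cohort but no matching sufficient condition. The upper bounds are for StructGP without standardization or latent pathways.

## 6 Conclusion

A sparse StructGP graph with strong edges can be identifiable and still require exponentially many subjects. For exact readings, polynomial cohorts suffice over the whole class once $\min\{m^{2/3},T+\sqrt m\}$ reaches the order of the number of tasks, and not before.

## Appendix A. Analysis

Unnumbered constants $C$ may change from line to line. They are absolute, except in Section A.4, where they may depend on $d$.

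### A.1 Linear statistics and exponential sums

The Fourier transform of $H_{vu}$ is $h_{vu}(\omega)=S_{vu}\sqrt{\pi\ell_{vu}}\,e^{-\ell_{vu}\omega^2/4}$. Consider a linear combination of one subject's readings, with coefficient $c_{v\alpha}$ on task $v$ at time $t_{v\alpha}$. Its variance is

$$
V=\frac1{2\pi}\sum_u\Big\|\sum_vp_vh_{vu}\Big\|^2+\sigma^2\sum_{v,\alpha}c_{v\alpha}^2,\qquad p_v(\omega)=\sum_\alpha c_{v\alpha}e^{i\omega t_{v\alpha}},\tag{2}
$$

where $\|\cdot\|$ is the $L^2(\mathbb R)$ norm. We call the $p_v$ its transfer functions.

Let $\mathcal F$ be the set of functions $f=p\,e^{-\omega^2/2}$, where $p$ is a sum of at most $m$ terms $c_\alpha e^{i\omega t_\alpha}$ with real $|t_\alpha|\le T$. Write $\|f\|_W$ for the $L^2$ norm on $\{|\omega|\ge W\}$.

**Two theorems of Nazarov [12].** Let $\psi(t)=\sum_{\alpha=1}^mc_\alpha e^{\zeta_\alpha t}$, and let $E$ be a subset of positive measure of an interval $I$. The Turán–Nazarov inequality states that

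$$
\sup_I|\psi|\le e^{|I|\max|\operatorname{Re}\zeta_\alpha|}\,(C|I|/|E|)^{m-1}\sup_E|\psi|.
$$

If $J\subset I$ is an interval with $|J|\ge1$, then $|\psi|\le\sqrt2\|\psi\|_{L^2(J)}$ on at least half of $J$. Hence

$$
\sup_I|\psi|\le e^{|I|\max|\operatorname{Re}\zeta_\alpha|}\,(C|I|/|J|)^{m}\,\|\psi\|_{L^2(J)}.\tag{3}
$$

Nazarov's uncertainty principle, applied to two intervals, states that every $f\in L^2$ with unitary Fourier transform $\varphi$ satisfies

$$
\|f\|^2\le Ce^{CBW}\big(\|f\|_W^2+\|\varphi\|_B^2\big)\qquad(B,W>0).\tag{4}
$$

**Lemma 3 (Limited concentration at low frequencies).** *There is $C_0\ge1$ such that, for all $f\in\mathcal F$ and $W\ge2$,*

$$
\|f\|\le e^{C_0(\mu W+W^2)}\|f\|_W .
$$

*Proof.* We prove the bound for each of the two terms defining $\mu$.

*The term $m^{2/3}$.* Put $r=\lceil m^{2/3}W\rceil$, $\kappa=W/r$ and $M=2m+4r$. For $|x|\le\kappa/2$, set

$$
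u_j=p(x+j\kappa),\qquad D=\sum_{r<|j|<M}|u_j|.
$$

The $M\times M$ Toeplitz matrix $[u_{i-j}]$ has rank at most $m$. Setting its entries with $|i-j|>r$ to zero changes it by at most $D$ in operator norm. Filling two $r\times r$ corners then produces a circulant matrix. This circulant is within $D$ of a matrix of rank at most $m+2r=M/2$, so at least $M/2$ of its singular values are at most $D$.

These singular values are the values of $|\Pi(z)|$ at the $M$th roots of unity, where $\Pi(z)=\sum_{|j|\le r}u_jz^{j+r}$. List the roots with $|\Pi|\le D$ in cyclic order. Choose $2r+1$ of them, $z_0,\dots,z_{2r}$, at steps of $\lfloor M/(4r+2)\rfloor\ge M/(8r+4)$ in the list. Cyclically consecutive chosen points are separated by an angle of at least $\pi/(4r+2)$. Therefore, for each $i$,

$$
\prod_{j\ne i}|z_i-z_j|\ge\frac{(r!)^2}{(2r+1)^{2r}}\ge(3e)^{-2r}.
$$

Lagrange interpolation gives $|\Pi|\le(2r+1)(6e)^{2r}D$ on the unit circle. By Parseval, Cauchy–Schwarz and $M\le e^{Cr}$,

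$$
\sum_{|j|\le r}|u_j|^2\le e^{Cr}\sum_{r<|j|<M}|u_j|^2 .
$$

Integrating over $x$ yields

$$
\int_{|\omega|\le W}|f|^2\le e^{Cr}\int_{W\le|\omega|\le M\kappa}|p|^2\le e^{Cr+(M\kappa)^2}\|f\|_W^2 .
$$

Since $M\kappa\le2m^{1/3}+4W$, the exponent is at most $C(m^{2/3}W+W^2)$.

*The term $R=T+\sqrt m$.* We may assume $T<\infty$. The transform of $f$ is

$$
\varphi(t)=\sum_\alpha c_\alpha e^{-(t-t_\alpha)^2/2}=e^{-t^2/2}\psi(t),
$$

where $\psi$ is an exponential sum with real exponents $t_\alpha$. For $|t|\ge R$, apply (3) with $J=[-R,R]$ and $I=[-|t|,|t|]$. Using $y^m\le e^{my}$ and $m\le R^2$, we get

$$
|\varphi(t)|\le e^{-t^2/2+2T|t|+R^2/2}(C|t|/R)^m\|f\|\le e^{-t^2/2+C'R|t|}\|f\|.
$$

Thus $\|\varphi\|_B^2\le2e^{-B^2/2}\|f\|^2$ whenever $B\ge4C'R$. Take $B$ to be a large constant multiple of $R+W$. The term involving $\varphi$ in (4) is then at most $\|f\|^2/2$, and we obtain $\|f\|^2\le e^{C(R+W)W}\|f\|_W^2$. ∎

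**Lemma 4 (A crude bound for one link).** *If $f,\tilde f\in\mathcal F$ and $\|\tilde f-e^{\omega^2/4}f\|\le1$, then $\|f\|\le e^{Cm^2}$.*

*Proof.* Write $f=pe^{-\omega^2/2}$ and $\tilde f=qe^{-\omega^2/2}$. For $R\ge2$, let $\bar p$ and $\bar q$ be the suprema of $|p|$ and $|q|$ on $[0,R]$. The hypothesis gives

$$
\|q\|_{L^2[0,1]}\le2(1+\bar p),\qquad \|p\|_{L^2[R-1,R]}\le e^{R^2/4}+e^{-(R-1)^2/4}\,\bar q .
$$

Applying (3) to both sums,

$$
\bar p\le(CR)^me^{R^2/4}+2(CR)^{2m}e^{-(R-1)^2/4}(1+\bar p).
$$

When $R$ is a large constant multiple of $m$, the coefficient of $1+\bar p$ is at most $1/2$, so $\bar p\le e^{Cm^2}$. By (3) again, $|p(\omega)|\le(C(1+|\omega|))^m\bar p$ for all real $\omega$. Integrating against the Gaussian weight completes the proof. ∎

### A.2 Cancellation along a path of unequal filters

The next proposition replaces the exponent $m^2$ of Lemma 4 by $\mu$ when the path is long. Lemma 3 forces a large function to have mass at high frequencies. The path amplifies that mass, which forces mass at still higher frequencies, until Lemma 4 is violated.

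**Proposition 5 (A mask cannot be subtracted).** *There is $C_1$ such that, if $N\ge C_1\mu$ and $f_0,\dots,f_N\in\mathcal F$, then*

$$
\|f_0\|^2\le e^{C_1\mu}\sum_{j=0}^{N-1}\|f_{j+1}-e^{\omega^2/4}f_j\|^2 .
$$

*Proof.* By homogeneity, it suffices to show that $\|f_0\|<e^{8C_0\mu}$ whenever every term of the sum is at most 1.

Suppose that $\|f_j\|\ge e^\Lambda$ with $\Lambda\ge8C_0\mu$. Set

$$
W=\min\Big\{\frac{\Lambda}{2C_0\mu},\sqrt{\frac{\Lambda}{2C_0}}\Big\}\ge2 .
$$

Lemma 3 gives $\|f_j\|_W\ge1$. Whenever $i<N$ and $\|f_i\|_W\ge1$, we have

$$
\|f_{i+1}\|_W\ge e^{W^2/4}\|f_i\|_W-1\ge e^{W^2/8}\|f_i\|_W .
$$

The norm therefore reaches $e^{2\Lambda}$ within

$$
\lceil16\Lambda/W^2\rceil\le 64C_0^2\mu^2/\Lambda+32C_0+1
$$

further steps.

Now suppose that $\|f_0\|\ge e^{8C_0\mu}$. Summing a geometric series shows that $s$ doublings of $\Lambda$ take at most $16C_0\mu+s(32C_0+1)$ steps. Since $m\le\mu^2$, some $s=O(\log 2\mu)$ makes the norm exceed the bound of Lemma 4. For large $C_1$ this happens at an index $j<N$, contradicting that lemma. ∎

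### A.3 Proof of Theorem 1

Use the construction of Section 2.3 with $N=\lfloor\varepsilon k/20\rfloor$ and $k-5N-3$ leaves. Every edge into a leaf differs between the models, and there are at most $3(5N+3)$ other edges. This gives the stated edge counts for large $k$.

**The covariance difference.** First omit the masks. In both models, $\langle x_j,x_{j-2}\rangle=\frac54$ and

$$
\langle x_j,x_{j-1}\rangle=\pm(\gamma_j+\tfrac54\gamma_{j-1})=0\qquad(j\ge3).
$$

The norms of the $x_j$ do not depend on the sign, and vectors at least three indices apart are orthogonal. The only inner product that depends on the sign is $\langle x_2,x_1\rangle=\pm\gamma_2$.

For the hubs, both models give

$$
|s_a|^2=|s_b|^2=\tfrac{57}{16},\qquad\langle s_a,s_b\rangle=\tfrac{17}{16},
$$

$$
\langle s_a,x_{N-1}\rangle=\langle s_b,x_{N-1}\rangle=\langle s_b,x_N\rangle=1,\qquad\langle s_a,x_N\rangle=-1.
$$

The hub rows are orthogonal to $e_0$ and to the other $x_j$. Each leaf row has squared norm 2, has inner product 1 with each hub and each other leaf, and is orthogonal to the ladder.

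Let $\Delta$ be the Gram matrix of the rows under $\theta^+$ minus that under $\theta^-$. The product $\langle x_2,x_1\rangle$ contributes $2\gamma_2$ to $\Delta_{12},\Delta_{13},\Delta_{23}$ and $4\gamma_2$ to $\Delta_{22}$. The source $e_0$ contributes $-2\gamma_2$ to $\Delta_{02}$ and $-4\gamma_2$ to $\Delta_{22}$. Thus $\Delta$ has zero diagonal, is supported on tasks $0,\dots,3$, and has operator norm at most $6|\gamma_2|$. The mask sources contribute equally to both models, so statement 1 follows.

**Relative variances.** Take a linear statistic of one subject, with variances $V^\pm$, and put $f_v=p_ve^{-\omega^2/2}\in\mathcal F$. A filter of lengthscale 2 has $h_{vu}=\sqrt{2\pi}S_{vu}e^{-\omega^2/2}$. By (2),

$$
|V^+-V^-|=\Big|\sum_{v,v'}\Delta_{vv'}\langle f_v,f_{v'}\rangle\Big|\le6|\gamma_2|\sum_{v=0}^3\|f_v\|^2.\tag{5}
$$

A mask edge has transform $-\sqrt{2\pi}e^{-\omega^2/4}$. The source $v_{j+1}$ therefore contributes exactly $\|f_{v_{j+1}}-e^{\omega^2/4}f_{v_j}\|^2$ to both variances. If $N\ge C_1\mu$, Proposition 5 bounds the last sum in (5) by $e^{C_1\mu}\min(V^+,V^-)$.

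If $\sigma>0$, we can instead use $\|f_v\|^2\le\sqrt\pi\,m\sum_\alpha c_{v\alpha}^2$. By (2), the same sum is at most $\sqrt\pi e^\nu\min(V^+,V^-)$, with or without masks. In the two cases respectively,

$$
|V^+-V^-|\le\delta\min(V^+,V^-),\qquad \delta=6|\gamma_2|e^{C_1\mu}\quad\text{or}\quad\delta=6\sqrt\pi|\gamma_2|e^\nu.\tag{6}
$$

Summing over independent subjects extends (6) to linear statistics of the whole cohort.

**Adaptive protocols.** If $\sigma=0$, discard repeated readings. Let $\mathbf y$ be the vector of readings and $\Sigma_\pm$ the model covariance matrices evaluated at the realized design. They are nonsingular by (2), since $[h_{vu}(\omega)]$ is invertible for every $\omega$.

The selection rules cancel in the likelihood ratio. Since (6) holds for every design, $\Sigma_-\preceq(1+\delta)\Sigma_+$ and $\Sigma_-^{-1}\preceq(1+\delta)\Sigma_+^{-1}$. Hence

$$
\log\frac{d\mathbb P_+}{d\mathbb P_-}
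=\tfrac12\log\frac{\det\Sigma_-}{\det\Sigma_+}+\tfrac12\mathbf y^\top(\Sigma_-^{-1}-\Sigma_+^{-1})\mathbf y
\le\frac\delta2\big(nkm+\mathbf y^\top\Sigma_+^{-1}\mathbf y\big).
$$

The last quadratic form is the sum of at most $nkm$ squared standardized one-step prediction errors. Under $\mathbb P_+$, each error is standard normal given the past. The Kullback–Leibler divergence is thus at most $nkm\delta$, and Pinsker's inequality gives

$$
\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\sqrt{nkm\delta/2}.\tag{7}
$$

Recall that $|\gamma_2|=\frac14(\frac45)^{N-2}$. Suppose that $\min\{\mu,\nu\}\le ck$, with $c$ small in terms of $\varepsilon$ and $k\ge1/c$. Then (6) holds with $\delta\le e^{-\varepsilon k/200}$. Moreover $m\le\min\{\mu^2,e^\nu\}\le k^2e^{ck}$. Statement 2 follows from (7).

**Standardization and latent pathways.** SNR-preserving standardization divides the readings of each task by its latent standard deviation. These scales agree in the two models, so (7) is unchanged.

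In LP-StructGP, subject $i$ also receives $\sum_u g_{iu}*\mathbf Q_u$, where the shared pathways $\mathbf Q_u$ are independent copies of the StructGP process. The $g_{iu}$ are shifted Gaussian filters whose positive amplitudes sum to one over $u$. Under the lengthscale assumption, $\sum_u|\hat g_{iu}|^2\le\pi k$.

The pathways only increase $V^\pm$. By the calculation in (5), they change $V^+-V^-$ by at most

$$
6|\gamma_2|\sum_u\sum_{v=0}^3\Big\|\sum_i\hat g_{iu}f_{iv}\Big\|^2\le6|\gamma_2|\,\pi kn\sum_i\sum_{v=0}^3\|f_{iv}\|^2 .
$$

So (6) and (7) hold with $\delta$ multiplied by $1+\pi kn$. Reducing $c$ proves statement 3. ∎

**The numerical instance.** For $N=197$, $m=25$ and $\sigma^2=0.01$, the second value of $\delta$ in (6) is below $8.5\times10^{-16}$. With $k=200$ and $n=10^{10}$, (7) is below $0.15$. The larger of the two error probabilities is therefore at least $0.425$.

### A.4 Proof of Theorem 2

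**A root test with finitely many lags.** There are a finite set $\mathcal L\subset[0,1]$, containing 0 and 1, and weights $\lambda_\tau$ such that

$$
\Big|\sum_{\tau\in\mathcal L}\lambda_\tau\sqrt{\pi\ell/2}\;e^{-\tau^2/(2\ell)}-1\Big|\le0.01\qquad(1\le\ell\le e).
$$

Indeed, suppose that a signed measure on $[1,e]$ annihilates $\sqrt\ell e^{-\tau^2/(2\ell)}$ for all $\tau\in[0,1]$. Expanding in $\tau^2$ shows that it annihilates $\sqrt\ell$ times every polynomial in $1/\ell$, so it is zero. These functions therefore span a dense subspace of $C[1,e]$.

Call a set of tasks $P$ *ancestral* if it contains the parents of its members. Let $K^P$ be the sum (1) restricted to sources outside $P$. For $v\notin P$, the score $\sum_\tau\lambda_\tau K^P_{vv}(\tau)$ is within 1% of $\sum_{u\notin P}S_{vu}^2$. It is at most $1.01$ if all parents of $v$ are in $P$, and at least $1.23$ otherwise.

Let $r\notin P$ have all its parents in $P$. For $v\notin P\cup\{r\}$, the sum defining $K^P_{vr}$ reduces to its term $u=r$. Hence $|K^P_{vr}(0)|\ge\frac12\sqrt{\pi/2}>0.6$ if $r\to v$, and $K_{vr}^P(0)=0$ otherwise.

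Fix $\eta\in(0,0.1)$ with $\eta\sum|\lambda_\tau|\le0.1$. Given $K^P$ on $\mathcal L$ to accuracy $\eta$, minimizing the score finds such a task $r$, and thresholding at $0.3$ finds its children. Starting from $P=\varnothing$ and adding $r$ at each step recovers the graph.

**Proof of statement 1.** Assign a group of subjects to each $\tau\in\mathcal L$, and read every task at $-\tau/2$ and again at $\tau/2$. The product of a first and a second reading is unbiased for the corresponding $K_{vv'}(\tau)$ and has bounded variance. By Chebyshev's inequality, $Ck^2/\xi^2$ subjects estimate all these values to accuracy $\xi$ with probability at least $2/3$.

At a step with root $r$ and child $v$, equation (1) gives

$$
\ell_{rr}=\frac2\pi K_{rr}^P(0)^2,\qquad \frac1{\ell_{vr}+\ell_{rr}}=\log\frac{K^P_{vr}(0)}{K^P_{vr}(1)},
$$

after which $K^P_{vr}(0)$ determines $S_{vr}$. These formulas are smooth near the compact set of possible inputs. As long as the error is below a fixed constant, subtracting the estimated contribution of source $r$ multiplies it by at most a constant. Thus $\xi=e^{-Ck}$ suffices for all $k$ steps. ∎

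**Removing ancestors by regression.** For a constant $A\ge1$, put $\kappa=(Ak)^{-1/2}$ and $\mathcal T=\kappa\mathbb Z\cap[-Ak,Ak]$. For $s\in\mathcal T\cup\mathcal L$, let $U_v(s)$ be $Y_v(s)$ plus independent Gaussian noise of standard deviation $e^{-Ak}$. Write $U_P=(U_u(s):u\in P,\ s\in\mathcal T)$.

**Lemma 6 (Reconstruction from a grid).** *For sufficiently large $A=A(d)$, the following holds throughout $\Theta_k$. If $P$ is ancestral, $v\notin P$ and $|t|\le1$, then $Z_v(t)=\sum_{u\in P}(H_{vu}*w_u)(t)$ satisfies $\operatorname{Var}(Z_v(t)\mid U_P)\le\eta/4$.*

*Proof.* Constants $C$ in this proof do not depend on $A$. Consider the row vector $\beta=h_{vP}h_{PP}^{-1}$. By acyclicity, its entries are signed sums, over directed paths ending at $v$, of products of ratios $h_{xy}/h_{yy}$. There are at most $kd^k$ such paths. Each product has the form $c'e^{a\omega^2}$ with $|c'|\le3^k$ and $|a|\le k$.

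Introduce the cutoff

$$
\chi(\omega)=\sqrt{2k/\pi}\int_{-W}^We^{-2k(\omega-\xi)^2}d\xi .
$$

On the real line, $0\le\chi\le1$. As $W\to\infty$, it tends to 1 locally uniformly in $\omega$ and uniformly in $k$. Every task has spectral density at most $Ce^{-\omega^2/2}$, so we can fix $W=W(d)$ with

$$
\frac1{2\pi}\sum_u\|(1-\chi)h_{vu}\|^2\le\eta/16.
$$

Put $G_u=e^{i\omega t}\chi\beta_u$. Since $P$ is ancestral, the transfer functions $(G_u)_{u\in P}$ reproduce $Z_v(t)$ with root mean square error at most $\sqrt\eta/4$.

The $G_u$ are entire. The inequality $x^2-2(x-\xi)^2\le6\xi^2-x^2/2$ gives

$$
\sum_u|G_u(x+iy)|\le e^{Ck-x^2/2}\qquad(|y|\le1).
$$

Shifting the contour shows that the real functions $\phi_u(s)=\frac1{2\pi}\int G_u(\omega)e^{-i\omega s}d\omega$ satisfy $\sum_u|\phi_u(s)|\le e^{Ck-|s|}$.

Use the predictor $\kappa\sum_{u\in P}\sum_{s\in\mathcal T}\phi_u(s)U_u(s)$, with transfer functions $p_u$. Its coefficients have absolute sum at most $e^{Ck}$, so the added noise contributes a root mean square error of at most $e^{(C-A)k}$. Poisson summation gives

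$$
\kappa\sum_{s\in\kappa\mathbb Z}\phi_u(s)e^{i\omega s}=\sum_{j\in\mathbb Z}G_u(\omega+2\pi j/\kappa).
$$

Bounding the terms with $|s|>Ak$ and those with $j\ne0$, we find $\sum_u|p_u-G_u|\le e^{(C-A)k}$ on $|\omega|\le\pi/\kappa$. Outside this interval the same sum is at most $e^{Ck}$, and each task has spectral mass at most $Ce^{-\pi^2Ak/2}$.

The total root mean square error is therefore at most $\sqrt\eta/4+e^{(C-A)k}$. For large $A$ this is at most $\sqrt\eta/2$. ∎

Fix such an $A$, large enough also that $e^{-2A}\le\eta/4$.

**Proposition 7 (Recovery from the grid).** *The graph can be recovered with probability at least $0.9$ from $n_0=\lceil Ck^{5/2}\rceil$ independent copies of $U$.*

*Proof.* Let $P$ be ancestral and $v,v'\notin P$. The sources outside $P$ are independent of $U_P$ and of the $Z_v$. By Lemma 6 and Cauchy–Schwarz,

$$
\big|\operatorname{Cov}(U_v(\tau),U_{v'}(0)\mid U_P)-K_{vv'}^P(\tau)\big|\le\eta/4+e^{-2Ak}\le\eta/2 .
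$$

Regress these responses on $U_P$ across subjects by ordinary least squares. There are at most $k|\mathcal T|=O(k^{5/2})$ regressors, so we may arrange at least $n_0/2$ residual degrees of freedom. The residual cross-product matrix is Wishart with the conditional covariance as its scale, however ill-conditioned $U_P$ is.

The conditional variances are bounded. By Bernstein's inequality, each estimated covariance has error at most $\eta/2$, except with probability $2e^{-c'n_0}$ for some $c'=c'(d)>0$. A union bound over at most $2^kk^2|\mathcal L|$ choices makes all estimates of all $K^P$ accurate to $\eta$ with probability at least $0.9$. The root test then recovers the graph. ∎

**Proof of statement 3.** For large $C$, the window contains $\mathcal T\cup\mathcal L$. The bounds $m\ge(Ck)^{3/2}$ and $m\ge\sigma^2e^{Ck}$ allow $\max\{1,\lceil\sigma^2e^{2Ak}\rceil\}$ readings at each of these times. Average them and add artificial Gaussian noise to bring the noise variance to $e^{-2Ak}$. Proposition 7 applies. ∎

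**Proof of statement 2.** We simulate $U$ by interpolation. Suppose that a task is read exactly at $q$ distinct times within distance $w$ of $t$. By the Hermite–Genocchi formula, polynomial interpolation of $s\mapsto e^{i\omega s}$ has error at most $|\omega w|^q/q!$ at $t$. Interpolating the task thus has mean square error at most

$$
C\frac{w^{2q}}{(q!)^2}\int\omega^{2q}e^{-\omega^2/2}d\omega\le C\Big(\frac{2ew^2}{q}\Big)^q.\tag{8}
$$

Let $\mu\ge C_2k$. For each of $n_0$ subjects and each task, draw $m$ times uniformly from the part of the window inside $[-Ak,Ak]$.

- If $T\ge2Ak$, divide that interval into $\lceil\sqrt k\rceil$ equal cells and interpolate within cells, so that $w\le2A\sqrt k$. By Chernoff's bound, a cell contains $q\ge m/(4\sqrt k)\ge C_2^{3/2}k/4$ times, except with probability $e^{-C_2^{3/2}k/16}$.
- If $T<2Ak$, use all the times. Then $w\le2Ak$ and $q=m\ge(C_2-2A)^2k^2$.

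For large $C_2$, with probability at least $0.95$, every subject, task and $t\in\mathcal T\cup\mathcal L$ has $q\ge\max\{2e^2w^2,C_2k\}$. Condition on such a design. By (8), each of the $O(k^5)$ interpolated values has mean square error at most $Ce^{-C_2k}$.

Add independent Gaussian noise of standard deviation $e^{-Ak}$ to these values. Two Gaussian laws with covariance $e^{-2Ak}I$ are within total variation $e^{Ak}$ times the distance between their means. Averaging over the trajectories, the resulting array is within

$$
Ck^{5/2}e^{Ak-C_2k/2}\le0.05
$$

in total variation of $n_0$ copies of $U$, for large $C_2$. The estimator of Proposition 7 therefore succeeds with probability at least $0.8$. ∎
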